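# Bounded Downloads per Cache in Cooperative Caching with Fixed Capacity on Lattice and Perturbed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the content placement game of Avrachenkov, Goseling and Serbetci, in which $N$ caches with coverage radius $r$ each store $K$ out of $J$ files. For caches on a lattice of spacing $d$, polynomially scaling popularities and round-robin scheduling, they state that the best response dynamics converges in $N^2J^{O(1)}$ iterations.

We bound the number of files that each single cache downloads, in the worst case over initial placements and update orders. On a lattice this number is at most $2^{\kappa K}$ for every popularity distribution, where $\kappa$ depends only on $r/d$. For fixed $K$ and $r/d$, the network therefore changes only $O(N)$ times, whatever the catalog size. The exponential dependence on $K$ is attained for a suitable ratio $r/d$ and an adversarial order. The bound becomes polynomial in $K$ for Zipf popularities with a rational exponent and, for almost every $r/d$, for Zipf popularities with any exponent.

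Finally, we remove the lattice. Take any network of bounded density and displace the caches independently and uniformly within a fixed, arbitrarily small radius. For fixed $K$, the expected number of downloads per cache is then bounded independently of $N$, $J$ and the popularities. Without the displacement it can be exponential in $N$.

## 1 Introduction

Storing popular files at base stations reduces the load on the backhaul of a cellular network. When coverage regions overlap, neighbouring stations do better by coordinating what they store. Avrachenkov, Goseling and Serbetci [2] proposed that the caches take turns, each choosing the content that is best given the content of its neighbours. This is the best response dynamics of a potential game, so it reaches a Nash equilibrium. However, every change along the way costs a download over the backhaul.

Our goal is to determine how many downloads are needed. The main result of [2], Theorem 6, bounds the number of iterations by $\kappa_1^{-1}N^2J^{\kappa_2}$ under three assumptions: the caches lie on a lattice (*discrete placement*), all popularities are at least inverse polynomial in $J$ (*polynomial scaling*), and the schedule is round-robin. Its proof uses a lower bound on the gain of a single update. That lower bound does not hold in general, as we show in Section 3, and we do not rely on it.

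Our contributions are the following. All upper bounds hold for every initial placement and every update order.

- For discrete placement and arbitrary popularities, each cache downloads at most $2^{\kappa K}$ files (Theorem 1). For fixed $K$ and $r/d$, this gives $O(N)$ downloads in total and $O(N^2)$ round-robin iterations.
- For discrete placement and Zipf popularities with a rational exponent, the bound per cache is polynomial in $K$. For almost every $r/d$, it is polynomial in $K$ and in the ratio between the popularities of the top $O(K)$ files (Theorem 2).
- For randomly displaced networks of bounded density, with fixed capacity and displacement radius, the expected number of downloads per cache is bounded uniformly over all popularity distributions (Theorem 3). None of the three assumptions of [2] is needed.
- Examples show that, in the worst case, the exponential dependence on $K$, the random displacement and the quadratic round-robin bound cannot be avoided (Theorem 4).

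Section 2 reviews related work and Section 3 defines the model. Sections 4 and 5 treat discrete and perturbed placement. Section 6 gives the examples and Section 7 concludes. The geometric lemmas are proved in the appendices.

## 2 Related work

The game and its potential are from [2]. It was extended to video in [3], where convergence in finite time is shown. Polynomial convergence is known for matroid congestion games [1], but here one file occupies many overlapping regions at once, so that result does not apply. Balliu et al. [5] solve local potential problems on bounded-degree graphs in polylogarithmically many rounds. Their algorithm relabels whole regions, and its running time depends on the smallest possible gain.

Two known tools underlie Section 4. The first replaces weights by small ones that induce the same comparisons. It goes back to Frank and Tardos [9] and was used for local search by Poljak [16]. Ganian et al. [10] use it to bound local search by a function of the number of distinct weights times a polynomial. The second tool discounts the potential exponentially with distance. It was developed for majority dynamics [12, 15, 17]. Babichenko and Tamuz [4] use it to bound the updates of each player in graphical potential games with bounded integer potentials on graphs of slow growth. For fixed $K$, the qualitative content of Theorem 1 comes from combining these tools. What we add for lattices is the exact type of growth in $K$ and the polynomial bounds.

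Section 5 is closest to De Santis and Newman [7], who use a Lyapunov function built from percolation to show that each site of a disordered spin system makes finitely many energy-lowering flips. We borrow this idea. We need in addition a bound on the expectation that is uniform over popularities of arbitrarily different magnitudes. Smoothed analysis [11] gives polynomial bounds on the total number of steps for many local search problems with independently perturbed weights. In our setting only the positions are random, and the total is linear.

Our exponential example is a doubling chain in the spirit of the max-cut instances of Monien and Tscheuschner [14]. The main task is to realize it with equal discs on a fixed lattice.

## 3 Model and Problem Definition

Cache $m\in[1:N]$ covers the disc $D_m$ of radius $r$ around $x_m$ and stores a set $B_m\subseteq[1:J]$ of $K$ files. File $j$ is requested with probability $a_j$, where $a_1\ge\dots\ge a_J>0$. Let $H_j$ be the union of the discs of the caches storing $j$. For a uniformly located user, the hit probability is proportional to
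$$\Phi=\sum_j a_j|H_j|.$$

Let $q_m(j)$ be the area of the part of $D_m$ in which no other cache offers $j$. We call $a_jq_m(j)$ the *value* of $j$ at $m$. In a best response, cache $m$ stores the $K$ files of largest value [2]. A tie-breaking rule is needed to prevent endless exchanges of equally valuable files. We prefer files that are already stored, and then smaller indices.

In a *swap*, a cache replaces one file by a file of strictly larger value. This raises $\Phi$ by the difference of the two values, which we call the *gain*. Let $M\ge2$ bound the number of discs that meet any given disc, itself included, and put
$$L=\min(J,MK).$$

**Lemma 1.** *Every best response is a sequence of swaps, each inserting a file from $[1:L]$.*

*Proof.* By the tie-breaking rule, every inserted file has strictly larger value than every removed file. The values at $m$ do not depend on $B_m$, so these files can be paired into swaps.

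Suppose that $i>L$ is not stored at $m$. Then $L=MK$, and at least $K$ files in $[1:L]$ are stored by no other cache whose disc meets $D_m$. These have value at least $a_i\pi r^2$ and win ties against $i$. Hence $i$ is not inserted. ∎

Our performance metric $T_m$ is the largest number of swaps, that is, downloads, at cache $m$ over all initial placements and all update orders. With $T=\sum_mT_m$, at most $T$ updates change anything. Round-robin reaches an equilibrium within $NT$ iterations, since every earlier round contains a change.

Gains can be very small. Theorem 5 of [2] asserts that a positive gain in hit probability is at least $\kappa_1N^{-1}J^{-\kappa_2}$. Consider, however, two overlapping caches with $K=1$ that both store file 1. Let $\theta<1$ be the fraction of either disc that lies outside the other. For large $J$, take $a_2=\dots=a_J=(\theta+2^{-J})a_1$. All popularities are at least $\theta/J$, yet the first update raises the hit probability by a positive amount below $2^{-J}$.

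## 4 Complexity Analysis for Discrete Placement

In this section the caches lie at distinct points of $d\mathbb Z^2$. We scale to $d=1$ and take $M=(2\lceil2r\rceil+1)^2$. The letter $C$ denotes constants that depend only on $r$.

### 4.1 Surrogate weights

Classify the points of the plane by the set of lattice points within distance $r$. A *cell* is a class of positive area for which this set is nonempty. Let $n$ be the number of cells in a lattice disc. Up to lattice translation there are $k\le n$ types of cells, with areas $p\in\mathbb R^k_{>0}$.

Up to a null set, a lattice disc minus some other lattice discs is a union of cells. Let $\mathcal V\subset\mathbb Z_{\ge0}^k$ be the finite set of vectors that count the cells of each type in such regions. Every $q_m(j)$ equals $\langle p,v\rangle$ for some $v\in\mathcal V$, and $\|v\|_1\le n$.

A *surrogate of size $W$* is a list $y_1,\dots,y_L\in[1,W]^k$ such that, for distinct $i,j\le L$ and $v,v'\in\mathcal V$,
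$$a_i\langle p,v\rangle>a_j\langle p,v'\rangle\quad\Longrightarrow\quad\langle y_i,v\rangle-\langle y_j,v'\rangle\ge1.\tag{1}$$
We put $y_j=0$ for $j>L$. Then (1) also holds for $i\le L<j$, because its premise forces $v\ne0$.

**Lemma 2.** *If there is a surrogate of size $W$, then $T_o\le CKW^3$ for every cache $o$.*

*Proof.* Let $\eta=1/(8nrW)$. Give each cell $R$ the weight $w(R)=e^{-\eta\,\mathrm{dist}(R,x_o)}$, and put $w_m=e^{-\eta|x_m-x_o|}$. Define
$$\Psi=\sum_R w(R)\sum_{j:\,R\subseteq H_j}y_j(R),$$
where $y_j(R)$ is the coordinate of $y_j$ for the type of $R$. For $R\subseteq D_m$ we have
$$|w(R)-w_m|\le(e^{\eta r}-1)w_m\le \frac{w_m}{4nW}.$$

A swap at $m$ adds or removes at most $2n$ terms $y_j(R)$, each at most $W$. By Lemma 1 and (1), their signed sum is at least 1. The swap therefore raises $\Psi$ by at least $w_m/2$. On the other hand,
$$0\le\Psi\le CKW\sum_{z\in\mathbb Z^2}e^{-\eta|z|}\le CKW^3.$$
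Since $w_o=1$, the claim follows. ∎

### 4.2 Arbitrary popularities

**Theorem 1.** *For discrete placement there is a constant $\kappa$, depending only on $r/d$, such that $T_m\le2^{\kappa K}$ for every cache and every popularity distribution.*

*Proof.* Consider the linear system in $kL$ unknowns that consists of $y_j\ge\mathbf 1$ and the inequalities required by (1). It is feasible, since $y_j=\Lambda a_jp$ is a solution for large $\Lambda$. The solution set lies in an orthant, so it has a vertex.

Each row of the system is integral and has $\ell_1$-norm at most $2n+1$, including its right-hand side. By Cramer's rule, the coordinates of a vertex are at most $(2n+1)^{kL}$. Now apply Lemma 2 and $L\le MK$. ∎

For fixed $K$ and $r/d$, the dynamics thus makes $O(N)$ changes, and round-robin converges in $O(N^2)$ iterations for every $J$.

### 4.3 Polynomial dependence on the capacity

We now let $K$ grow. Let $Q$ be the set of positive numbers $\langle p,v\rangle$ with $v\in\mathcal V$. The next lemma is proved in Appendix B.

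**Lemma 3.** *For Lebesgue-almost every $r$ there is a constant $c>0$ with the following property. For all $h\ge1$ and $q_1,q_1',\dots,q_h,q_h'\in Q$, the sum $\sum_t\log(q_t/q_t')$ is either zero or at least $(h+1)^{-c}$ in absolute value.*

**Theorem 2.** *Consider discrete placement.*

*(a) For every $r/d$ and every rational $\gamma>0$ there is a $\kappa$ such that $T_m\le(2K)^\kappa$ whenever $a_j\propto j^{-\gamma}$.*

*(b) For almost every $r/d$ there is a $\kappa$ such that $T_m\le(2Ka_1/a_L)^\kappa$ for every popularity distribution.*

*Proof.* (a) Let $h$ be the denominator of $\gamma$. Consider the system in $z\in\mathbb R^k$ that consists of $z\ge\mathbf 1$ and
$$\langle j^\gamma v-i^\gamma v',z\rangle\ge1$$
for all $i,j\le L$ and $v,v'$ satisfying the premise of (1). A large multiple of $p$ is feasible, so there is a vertex $z$.

Put $G=2nL^\gamma+1$. The determinant $\Delta\ne0$ of the $k$ rows defining $z$ is an integer polynomial in at most $2k$ numbers $j^\gamma$. Each $j^\gamma$ is an algebraic integer of degree at most $h$ whose conjugates have modulus $j^\gamma$. Hence $\Delta$ is an algebraic integer of degree at most $h^{2k}$, and its conjugates have modulus at most $G^k$. Their product is a nonzero integer, so $|\Delta|\ge G^{-k(h^{2k}-1)}$.

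Cramer's rule now gives $\|z\|_\infty\le G^{kh^{2k}}$. The vectors $y_j=L^{2\gamma}j^{-\gamma}z$ form a surrogate of size polynomial in $L$, and Lemma 2 applies.

(b) Take $c$ from Lemma 3 and put $\eta=(L+1)^{-c-1}$. Form a directed multigraph on $[1:L]$. Whenever $i\ne j$ and $a_iq>a_jq'$ with $q,q'\in Q$, it has an arc from $j$ to $i$ of length $\log(q'/q)+\eta$.

On such an arc, $\log(q'/q)<\log a_i-\log a_j$. Around a simple cycle the terms $\log(q'/q)$ therefore have a negative sum, which is at most $-(L+1)^{-c}$ by Lemma 3. So every cycle has negative length.

Let $\xi_i$ be the maximum of $\log a_j$ plus the length of a walk from $j$ to $i$, over all $j$ and all such walks, including the empty one. It is attained by a simple path, so
$$\log a_i\le\xi_i\le\log a_i+L\eta\le\log a_i+1.$$
For every arc, $\xi_i\ge\xi_j+\log(q'/q)+\eta$. Hence
$$e^{\xi_i}q-e^{\xi_j}q'\ge\eta\,a_L\min Q.$$
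This inequality also holds when $q'=0$. Thus $y_j=Ce^{\xi_j}p/(\eta a_L)$ is a surrogate for large enough $C$. Its size is $O\big((L+1)^{c+1}a_1/a_L\big)$, and Lemma 2 applies. ∎

For a Zipf law with any exponent, $a_1/a_L\le(MK)^\gamma$, so (b) is polynomial in $K$. Under polynomial scaling, (b) is polynomial in $J$, uniformly in $K\le J$.

## 5 Complexity Analysis for Perturbed Placement

Let $\bar x_1,\dots,\bar x_N$ be arbitrary points, each having at most $M$ of these points within distance $4r$, itself included. Fix $0<\sigma\le r$. In a *perturbed placement*, the positions $x_m$ are independent, and $x_m$ is uniform on the disc of radius $\sigma$ around $\bar x_m$. The popularities are fixed in advance. The initial placement and the update order may depend on the positions.

Call $m$ and $\ell$ *neighbours* if $|\bar x_m-\bar x_\ell|\le4r$. This defines a deterministic graph that contains every overlapping pair. We scale to $\pi r^2=1$. In this section $C$ depends only on $M$, $K$ and $\sigma/r$.

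### 5.1 Good and bad caches

Let $Q_m$ be the set of positive areas $|D_m\setminus\bigcup_{\ell\in S}D_\ell|$, where $S$ ranges over sets of other caches. Given $\epsilon\in(0,1)$, call $m$ *good* if $\min Q_m\ge\epsilon$ and
$$\Big|\log\frac{a_iq}{a_jq'}\Big|\ge\epsilon\qquad\text{for all }i,j\le L\text{ and distinct }q,q'\in Q_m.$$
Otherwise call $m$ *bad*. The next lemma is proved in Appendix C.

**Lemma 4.** *For every $\beta>0$ there is an $\epsilon$, depending only on $\beta$, $M$, $K$ and $\sigma/r$, such that each cache is bad with probability at most $\beta$.*

A good cache can still make a swap with a tiny gain, for instance when $q=q'$ and $a_i\approx a_j$. Such a swap lowers the file index, and we reward it by a correction term. Put
$$\rho_j=\frac{\epsilon^2}{4}\Big(\frac\epsilon4\Big)^{\max(L+1-j,\,0)}a_j,\qquad c=\frac{\epsilon^2}{4}\Big(\frac\epsilon4\Big)^{L}.$$

**Lemma 5.** *Suppose a good cache $m$ replaces $j$ by $i$, and let $q=q_m(i)$ and $q'=q_m(j)$. Then*
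$$a_iq-a_jq'+\rho_j\mathbf 1\{q'>0\}-\rho_i\ge c\,a_i.$$
*Moreover, $a_i\ge\epsilon a_j$ if $q'>0$.*

*Proof.* We have $q\ge\epsilon$ and $i\le L$. The gain is at least $\epsilon^2a_i/2\ge2\rho_i$ in each of the following cases:

- $q'=0$;
- $a_j\le\epsilon a_i/2$;
- $0<q'\ne q$ and $j\le L$, where the gain is at least $(1-e^{-\epsilon})a_iq$.

In the remaining case, $q'>0$ and $a_j>\epsilon a_i/2$, and either $q=q'$ or $j>L$. Then $j>i$, and so $\rho_j\ge2\rho_i$. In all cases the left-hand side is at least $\rho_i\ge ca_i$. Finally, $q'>0$ implies $a_i\ge a_iq>a_jq'\ge\epsilon a_j$. ∎

### 5.2 A recursion over the files

A *cluster* is a connected component of the bad caches. Let $\mathcal C_m$ be the cluster of $m$, taken to be empty if $m$ is good. Put $\Gamma_m=2^{LM|\mathcal C_m|}$, and let $\hat\Gamma_m$ be the sum of $\Gamma_\ell$ over $m$ and its neighbours.

Give an edge length 0 if it has a bad endpoint, and length 1 otherwise. Let $\delta$ be the resulting shortest-path distance, and put $\eta=c/8$.

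For good $m$ and $0\le t\le L$, let $T_m^t$ be the largest possible number of swaps at $m$ that change $|H_j|$ for some $j\le t$. Then $T_m^0=0$ and $T_m^L=T_m$. For bad $m$ put $T_m^t=0$.

**Lemma 6.** *For every cache $o$ and $1\le t\le L$,*
$$T_o^t\le C\sum_m e^{-\eta\delta(o,m)}\,\hat\Gamma_m\,(1+T_m^{t-1}),\tag{2}$$
$$T_o\le\Gamma_o\sum_m e^{-\eta\delta(o,m)}\,(1+T_m^{L}).\tag{3}$$

*Proof.* For (2) we may assume that $o$ is good. Put $w_m=e^{-\eta\delta(o,m)}$. For a covered point $x$, let $w(x)=w_\ell$, where $\ell$ is the smallest index with $x\in D_\ell$. On $D_m$ we have $|w(x)-w_m|\le2\eta w_m$. On the union $A_{\mathcal C}$ of the discs of a cluster $\mathcal C$, the function $w$ has a constant value $w_{\mathcal C}$. The sets $A_{\mathcal C}$ are disjoint.

Files with index below $t$ may be far more popular than file $t$, so we compress their contribution. Let
$$E_{\mathcal C}=\sum_{j<t}a_j|H_j\cap A_{\mathcal C}|.$$
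This depends only on which files $j<t$ are stored in $\mathcal C$ and at its neighbours. It therefore has at most $2^{LM|\mathcal C|}$ possible values. Define $\chi_{\mathcal C}$ on these values by sending the smallest to 0 and replacing each gap $g$ between consecutive values by $\min(g,a_t)$. Then $0\le\chi_{\mathcal C}\le a_t2^{LM|\mathcal C|}$. If $E_{\mathcal C}$ changes by $\Delta$, of either sign, then $\chi_{\mathcal C}(E_{\mathcal C})$ changes by at least $\min(\Delta,a_t)$.

Consider the function
$$\Psi=\sum_{j\ge t}a_j\int_{H_j}w(x)\,dx+\sum_{\mathcal C}w_{\mathcal C}\,\chi_{\mathcal C}(E_{\mathcal C})-\sum_{m\text{ good}}w_m\sum_{j\in B_m,\ j\ge t}\rho_j.$$
We have $|\Psi|\le Ca_t\sum_mw_m\hat\Gamma_m$. There are three kinds of swaps.

1. *A swap in a cluster $\mathcal C$.* Write its gain as $\Delta+\Delta'>0$, where $\Delta$ is the change of $E_{\mathcal C}$ and $\Delta'$ comes from the files $j\ge t$. Since $|\Delta'|\le a_t$, the change of $\Psi$ is at least $w_{\mathcal C}(\min(\Delta,a_t)+\Delta')\ge0$.

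2. *A swap at a good cache $m$ that leaves $|H_1|,\dots,|H_{t-1}|$ unchanged.* In the notation of Lemma 5, $i\ge t$, and $j\ge t$ if $q'>0$. No $E_{\mathcal C}$ changes. As $a_iq+a_jq'\le2a_i$, Lemma 5 shows that $\Psi$ rises by at least $w_m(c-4\eta)a_i=w_mca_i/2$. If the swap changes $|H_t|$, then either $i=t$, or $j=t$ and $q'>0$. In both cases $a_i\ge\epsilon a_t$.

3. *Any other swap at a good cache $m$.* There are at most $T_m^{t-1}$ of these. Such a swap affects only clusters adjacent to $m$, and it lowers $\Psi$ by at most $Ca_tw_m\hat\Gamma_m$.

Sum these changes along a run and use $w_o=1$. The number of swaps of the second kind at $o$ that change $|H_t|$ is then bounded by the right-hand side of (2). Adding the at most $T_o^{t-1}$ swaps of the third kind at $o$ proves (2).

Inequality (3) is trivial for good $o$, so let $o$ be bad. While the good neighbours of $\mathcal C_o$ do not change, the contents of the cluster cannot repeat, because each swap in it raises $\sum_ja_j|H_j\cap A_{\mathcal C_o}|$. Each cache only holds files from $[1:L]$ and its initial content. Such a period therefore contains at most $2^{2L|\mathcal C_o|}\le\Gamma_o$ swaps in the cluster. Every good neighbour $m$ of the cluster has $\delta(o,m)=0$ and swaps at most $T_m^L$ times. This gives (3). ∎

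### 5.3 Convergence analysis

**Theorem 3.** *For perturbed placement there is a constant $C$, depending only on $M$, $K$ and $\sigma/r$, such that $\mathbb E[T_m]\le C$ for every cache and every popularity distribution.*

*Proof.* Whether a cache is bad depends only on its own position and those of its neighbours. Among any $s$ caches, at least $s/M^2$ have pairwise disjoint closed neighbourhoods. Hence all $s$ are bad with probability at most $\beta^{s/M^2}$.

Let $\nu=2L+2$. We choose $\beta$ small in terms of $M$ and $K$, and then $\epsilon$ by Lemma 4. At most $M^{2s}$ connected sets of size $s$ contain a given cache. So, for small $\beta$,
$$\mathbb E[\Gamma_m^\nu]\le1+\sum_{s\ge1}M^{2s}\,2^{LM\nu s}\beta^{s/M^2}\le2.$$
In particular, $\|\Gamma_m\|_\nu\le2$ and $\|\hat\Gamma_m\|_\nu\le2M$.

Let $m$ be at graph distance $s\ge1$ from $o$. If $\delta(o,m)<s/2$, then some self-avoiding path of $s$ edges from $o$ has more than $s/2$ edges of length zero. That path contains at least $s/4$ bad caches. For small $\beta$ this has probability at most
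$$M^s2^{s+1}\beta^{s/(4M^2)}\le e^{-s}.$$
Therefore $\|e^{-\eta\delta(o,m)}\|_\nu\le e^{-\eta s/2}+e^{-s/\nu}$.

The points $\bar x_m$ within graph distance $s$ of $o$ are covered by $(4s+1)^2$ squares of side $2r$, each holding at most $M$ of them. It follows that
$$\sum_m\|e^{-\eta\delta(o,m)}\|_\nu\le C.$$

Apply Minkowski's and Hölder's inequalities to (2). By induction on $t$, we obtain $\sup_m\|T_m^t\|_{\nu/(2t)}\le C$ for $1\le t\le L$. Since $1/\nu+1/\nu+2L/\nu=1$, the same inequalities applied to (3) give $\mathbb E[T_o]\le C$. ∎

In expectation, the network thus makes $O(N)$ downloads, and round-robin needs $O(N^2)$ iterations.

## 6 Examples of Slow Convergence

**Theorem 4.** *For suitable popularities and initial placements, the following hold.*

*(a) Let $r/d=\sqrt{400.5}$ and $K\ge4$. There is a discrete placement with $N=O(K)$ and $J\le3K$ in which, for some update order, a cache makes $2^{\lfloor K/2\rfloor-1}$ swaps.*

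*(b) There are non-lattice networks with $K=4$, bounded $J$ and bounded $M$ in the sense of Section 5 in which, for some update order, a cache makes $2^{\Omega(N)}$ swaps.*

*(c) Let $r/d=3$, $K=1$ and $J=2$. For every even $N\ge4$ there is a discrete placement on which round-robin needs more than $N(N/2-2)$ iterations.*

*Proof.* (a) Let $d=1$ and $n=\lfloor K/2\rfloor-1$. For $t\in[1:n]$, stage $t$ has three *active* caches $X_t,Y_t,Z_t$ on the horizontal axis, at $62t+20$, $62t+40$ and $62t+54$. We also place *frame* caches at $(i,\pm20)$ for all integers $0\le i\le62(n+2)$. The frames are not scheduled until the run described below has ended.

Suppose a file is stored by all frames except those at some odd values of $i$, and let $F$ be the set of abscissae of the frames that store it. These frames miss a point $(\xi,\zeta)$ of an active disc exactly when
$$\mathrm{dist}(\xi,F)^2+(20-|\zeta|)^2>400.5.$$
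Here $(20-|\zeta|)^2\le400$ and $\mathrm{dist}(\xi,F)\le1$. So each omitted $i$ leaves a *hole* within distance $1/2$ of $(i,0)$, and nothing else is missed. The holes are congruent and have positive area. An active disc centred at $(x,0)$ contains the hole if $|i-x|\le19$, and is disjoint from it if $|i-x|\ge21$.

For $t\in[1:n+1]$, introduce files $u_t,u_t'$ of popularity proportional to $8^{-t}$. All frames store them, except as listed in the table. Caches that do not exist are to be ignored.

| $i-62t$ | Files omitted | Active caches covering the hole |
|---|---|---|
| $-1$ | $u_t$ | $Z_{t-1}$ |
| $1,3,5,7,9,11$ | $u_t$ | $Z_{t-1},X_t$ |
| $13,15,17$ | $u_t'$ | $X_t$ |
| $21$ | $u_t,u_t'$ | $X_t,Y_t$ |
| $35$ | $u_t,u_t'$ | $X_t,Y_t,Z_t$ |

Since $2n+2\le K$, these files fit in the frames. Spare slots are filled from $K$ further files of negligible popularity. Finally, all active caches, and no frames, store $K-1$ extremely popular files. Each active disc has a part of positive area outside the other active discs, so these files are never dropped. In effect, each active cache chooses one file.

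Say that stage $t$ is *at rest* if $Z_t$ holds $u_{t+1}$ and the pair $(X_t,Y_t)$ holds $(u_t',u_t)$ when $Z_{t-1}$ holds $u_t$, and $(u_t,u_t')$ otherwise. Suppose that stages $t,\dots,n$ are at rest and that $Z_{t-1}$ then drops or takes $u_t$. Measure values in units of the popularity of $u_t$ times the area of a hole. The following are strict best responses.

1. $X_t$ moves to the file held by $Y_t$. If $Z_{t-1}$ dropped $u_t$, the values of $u_t,u_t'$ at $X_t$ are $6,5$. If it took $u_t$, they are $2,3$.
2. $Z_t$ takes the file just released by $X_t$. This has value 1, whereas $u_{t+1}$ has value at most $7/8$.
3. $Y_t$ takes that same file, of value 1, in place of a file of value 0.
4. $Z_t$ returns to $u_{t+1}$. This has value at least $1/8$, whereas $u_t$ and $u_t'$ have value 0.

Stage $t$ is now at rest again. After each of steps 2 and 4, we run the same procedure on stage $t+1$, if it exists.

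Start with all stages at rest as if a cache $Z_0$ held $u_1$. As there is no such cache, the procedure starts at stage 1, and $Z_n$ makes $2^n$ swaps.

(b) Use the same construction with $K=4$ and arbitrary $n$. Identify $u_{t+2}$ with $u_t$ and $u_{t+2}'$ with $u_t'$, and give these four files equal popularity. For each hole $i$ of stage $t$, add frames at $(i+\theta_t,\pm20)$ that store all four files.

As $\theta_t$ goes from 1 to 0, the area of this hole decreases continuously to zero, and no other hole is affected. Choose $\theta_t$ so that the area shrinks by the factor $8^{-t}$. Each active cache meets holes of at most two consecutive stages, so all values in steps 1–4 are as before. Since $N=O(n)$, the claim follows.

(c) Let $d=1$, $a_1=a_2$ and $n=N/2$. For $m\in[1:n]$, put cache $m$ at $(4m,0)$ and cache $n+m$ at $(4m,5)$. Only horizontal and vertical neighbours overlap, and the horizontal overlaps are larger. Let the upper row store the two files alternately. It then never changes.

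Suppose that lower caches $1,\dots,m$ agree with the caches above them and the others disagree, where $1\le m<n$. In a round in increasing order of index, only cache $m$ changes. Starting from $m=n-1$, the last change occurs in round $n-1$. ∎

Distant copies of the network in (a) give $2^{\Omega(K)}N$ downloads in one run, for arbitrarily large $N$. This matches Theorem 1 up to the constant in the exponent.

## 7 Discussion and Conclusion

For fixed capacity, we have shown that each cache makes a bounded number of downloads, whatever the network size, catalog size and popularities. This holds deterministically on a lattice, and in expectation after a small random displacement of any network of bounded density. On a lattice we have also found that the worst case is singly exponential in the capacity, and we have given conditions under which it is polynomial.

Two questions remain open. First, when $K$ grows with $J$, our polynomial bounds do not cover all polynomially scaling popularities for the null set of ratios $r/d$ excluded in Theorem 2(b). Second, our exponential examples use an adversarial order, and we do not know whether round-robin can be exponential in $K$.

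## Appendix A. An area formula

Call a family of circles of radius $r$ *generic* if the centres are distinct, no two circles are tangent, and no three share a point. For $0<b<2r$, let
$$\lambda(b)=2r^2\arccos(b/2r)-b\sqrt{r^2-b^2/4}$$
be the area common to two discs whose centres are at distance $b$. With $\wedge$ denoting the planar determinant, put
$$\omega(x,x')=\tfrac12\big(x\wedge x'+\pi r^2-\lambda(|x-x'|)\big).$$
The following is an elementary planar decomposition of the kind studied in [8].

**Lemma 7.** *For a generic family,*
$$\Big|D_m\setminus\bigcup_{\ell\in S}D_\ell\Big|=\tau\pi r^2+\sum_{(\ell,\ell')}e_{\ell\ell'}\,\omega(x_\ell,x_{\ell'}),$$
*where $\tau\in\mathbb Z$, $e_{\ell\ell'}\in\{-1,0,1\}$, and the sum runs over ordered pairs of crossing circles.*

*Proof.* The left-hand side is the difference of the areas of two unions of discs. It suffices to prove the formula for a union, with coefficients in $\{0,1\}$.

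The oriented boundary of a union consists of counterclockwise arcs. By Green's formula, an arc of angle $\theta$ from $P$ to $P'$ with centre $x$ contributes $\frac12(r^2\theta+x\wedge(P'-P))$ to the area.

The boundary passes from the circle around $x$ to the circle around $x'$ at most once, namely at the point $P$ where the first circle enters the second disc. With $b=|x-x'|$, the terms involving $P$ sum to
$$\tfrac12(x-x')\wedge P=\tfrac12\Big(x\wedge x'+b\sqrt{r^2-b^2/4}\Big).$$
At $P$ the tangent turns by $-(\pi-2\arccos(b/2r))$. The total turning is a multiple of $2\pi$, so
$$\sum\theta=2\pi\tau+\sum_P\big(\pi-2\arccos(b/2r)\big).$$
Substituting this gives the formula. ∎

## Appendix B. Proof of Lemma 3

We use Baker's theorem [6, Theorem 3.1] in the following form. For fixed positive rationals $\mu_i$ there is a $c$ such that, for integers $|n_i|\le h$, the sum $\sum_in_i\log\mu_i$ is zero or at least $(h+1)^{-c}$ in absolute value.

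**Reduction to a fixed family.** The lattice circles are generic for all but countably many $r$. Put $s=1/(2r)$ and
$$\varphi(z)=2\arccos z-2z\sqrt{1-z^2},$$
so that $\lambda(b)=r^2\varphi(bs)$. By Lemma 7, each $q\in Q$ equals $r^2g(s)$ for a function
$$g(s)=\alpha\pi+\alpha's^2+\sum_bu_b\,\varphi(bs).$$
Here the coefficients are rational, and $b$ runs over finitely many lattice distances with $bs<1$.

There are countably many finite families $\mathcal G$ of such functions. It therefore suffices to fix $\mathcal G$ and a compact interval $I\subset(0,1/\max b)$ with rational endpoints on which its members are positive, and to prove the estimate for almost every $s\in I$.

Among the members with $(\alpha',u)\ne0$, choose representatives $g_1,\dots,g_f$ modulo rational multiples. Let $u^t$ be the vector $u$ of $g_t$. Every member of $\mathcal G$ is a positive rational multiple of $\pi$ or of some $g_t$.

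**Linear independence.** We claim that $1,\log g_1,\dots,\log g_f$ are linearly independent over $\mathbb R$ on $I$. Differentiating a relation gives
$$\sum_tc_t\,g_t'\prod_{t'\ne t}g_{t'}=0.\tag{4}$$

We have $\varphi'(z)=-4\sqrt{1-z^2}$, $\varphi(1)=0$ and $\varphi(-1)=2\pi$. Continuation around $z=1$ thus sends $\varphi$ to $-\varphi$, and continuation around $z=-1$ sends it to $4\pi-\varphi$. Continue in $s$ around $1/b$ and then around $-1/b$, reaching both points through the upper half-plane. This shifts $\varphi(bs)$ by $\pm4\pi$ and fixes every other $\varphi(b's)$.

In particular, no $g_t$ is constant. Moreover, (4) remains true when each $g_t$ is replaced by $g_t+4\pi\langle u^t,z\rangle$, for every integer vector $z$. The identity is polynomial in $z$, so it holds for all complex $z$.

For all but finitely many $s\in I$, every $g_t'(s)$ is nonzero and the affine functions $z\mapsto g_t(s)+4\pi\langle u^t,z\rangle$ with $u^t\ne0$ are pairwise non-proportional. Choosing $z$ so that exactly one of them vanishes shows that $c_t=0$ whenever $u^t\ne0$. The remaining $g_t$ have the form $\alpha\pi+\alpha's^2$ with $\alpha'\ne0$, and no two have a common complex zero. Their logarithmic derivatives have distinct poles, so their coefficients vanish too. This proves the claim.

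**The estimate.** A sum of $h$ logarithms of ratios of members of $\mathcal G$ has the form
$$F(s)=F_0+\sum_tn_t\log g_t(s),\qquad n_t\in\mathbb Z.$$
For each $h$ there are at most $(2h+1)^{|\mathcal G|}$ such functions. If all $n_t$ vanish, then the powers of $\pi$ also cancel, because their total exponent is $-\sum_tn_t$. Baker's theorem then applies to $F_0$.

Otherwise the coefficient vector $(F_0,n_1,\dots,n_f)$ has norm at least 1. Normalize it to norm 1, which can only decrease $|F|$. By the claim, analyticity and compactness, there are $i_0\ge1$ and $c_0>0$ such that
$$\max_{0\le i\le i_0}|F^{(i)}(s)|\ge c_0$$
for all unit coefficient vectors and all $s\in I$. The derivatives up to order $i_0+1$ are uniformly bounded. So $I$ splits into boundedly many intervals, on each of which one of these derivatives stays above $c_0/2$ in absolute value.

On an interval where $|F^{(i)}|\ge c_0/2$ with $i\ge1$, the set $\{|F|<\epsilon\}$ has measure $O(\epsilon^{1/i})$. This is the standard sublevel estimate; see [13, Section 3]. For $i=0$ the set is empty when $\epsilon$ is small. Hence $\{s\in I:|F(s)|<\epsilon\}$ has measure $O(\epsilon^{1/i_0})$, uniformly in $F$.

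Take $\epsilon=(h+1)^{-c}$ with $c>i_0(|\mathcal G|+1)$. By the Borel–Cantelli lemma, almost every $s$ satisfies the required estimate for all large $h$. Increasing $c$, depending on $s$, covers the finitely many remaining nonzero values. ∎

## Appendix C. Proof of Lemma 4

Suppose that $m$ has $h<M$ neighbours. The positions of these $h+1$ caches have joint density at most $(\pi\sigma^2)^{-h-1}$, and all lie within distance $5r$ of $\bar x_m$. It therefore suffices to bound the Lebesgue measure of the bad configurations in this fixed bounded set.

For a set $S$ of neighbours, let $q_S=|D_m\setminus\bigcup_{\ell\in S}D_\ell|$. The measure of $\{0<q_S<\epsilon\}$ tends to zero with $\epsilon$.

We claim that $\{q_S=\mu q_{S'}>0\}$ is a null set for every $\mu\ne1$. Suppose not. Almost every configuration is generic, and Lemma 7 allows only countably many choices of coefficients. So for some fixed coefficients, which represent $q_S$ and $q_{S'}$ on a part of this set of positive measure,
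$$(\tau-\mu\tau')\pi r^2+\sum_{(\ell,\ell')}(e_{\ell\ell'}-\mu e'_{\ell\ell'})\,\omega(x_\ell,x_{\ell'})=0$$
holds on that part. By analyticity it holds on a nonempty open set.

Take the $2\times2$ matrix of mixed derivatives with respect to $x_\ell$ and $x_{\ell'}$. Only the terms for $(\ell,\ell')$ and $(\ell',\ell)$ contribute. For $x\wedge x'$ this matrix is antisymmetric and nonzero. For $\lambda(|x-x'|)$ it is symmetric, and it is nonzero because $\lambda'\ne0$. Hence both the difference and the sum of the two coefficients vanish, and so $e=\mu e'$.

As $\mu>0$, $\mu\ne1$ and all entries lie in $\{-1,0,1\}$, we get $e=e'=0$. Then $q_S$ and $q_{S'}$ are positive integer multiples of $\pi r^2$, so both equal $\pi r^2$. This contradicts $\mu\ne1$ and proves the claim.

Now restrict Lebesgue measure to the configurations with $q_S,q_{S'}>0$ and $q_S\ne q_{S'}$. By the claim, its image under $\log(q_S/q_{S'})$ is a finite measure without atoms. The mass it gives to an interval of length $2\epsilon$ therefore tends to zero uniformly in the position of the interval. Apply this to the intervals centred at $\log(a_j/a_i)$, and sum over the at most $4^ML^2$ choices of $S,S',i,j$. The resulting bound tends to zero with $\epsilon$, uniformly in the popularities. ∎
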